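# Independent Fading Breaks the $k/(k+1)$ Barrier for Learning-Based Augmentation Scheduling in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint learning and scheduling under primary interference when each change to the schedule adds at most $k$ links along a path or cycle. A schedule that no such change improves can lose a fraction $1/(k+1)$ of the maximum weight, and existing throughput guarantees for these schemes lose order $1/k$. We show that fading removes this barrier. Let the node degree be bounded, and let the mean link rates be redrawn independently in each frame, with a positive outage probability and otherwise a bounded density that is nonincreasing up to a constant factor. For every vector of queue lengths, the expected relative loss of the worst local optimum is $O(k^{-2}\log^3k)$. It is $O(e^{-k^{\gamma}})$ for some $\gamma>0$ on networks of polynomial growth, which include geometric networks of bounded density. It is $e^{-\Omega(k)}$ on bipartite networks, and this order is best possible. A UCB-based scheme with $4k+2$ control mini-slots attains the corresponding fraction of the capacity region for sufficiently long frames, with frame length and average queue length independent of the network size. If rates are observed before transmission, $\mathrm{polylog}(1/\epsilon)$ message rounds per slot give a fraction $1-\epsilon$ of the region on the latter two classes.

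## I. Introduction

A link scheduler has to choose, in every slot, a set of links that do not interfere. Under primary interference these sets are matchings, and the matching with the largest queue-weighted rate sum is throughput optimal [1]. Computing it requires network-wide coordination. Gossip [2] and carrier sensing [3] reach the optimum gradually, but their guarantees let the convergence time grow with the network, which is a difficulty when channels change.

Bui, Sanghavi and Srikant [4] instead improve the previous schedule along short alternating paths, called augmentations. With at most $k$ new links per augmentation, they obtain a fraction $k/(k+2)$ of the capacity region using $O(k)$ mini-slots. For unknown link rates, Stahlbuhk, Shrader and Modiano [5] combined greedy scheduling with the UCB index [6] and obtained one half. Park, Kang and Joo [7] combined UCB with augmentations and stated a guarantee of $(k-1)/(k+1)$.

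The guarantees of [4] and [7] rest on the worst-case quality of a local optimum, which is $k/(k+1)$. A loss of $\epsilon$ then calls for $k$ of order $1/\epsilon$, while the chance of finding a given augmentation is exponentially small in $k$. Other distributed algorithms approximate the maximum weight within $1-\epsilon$ in $\mathrm{poly}(1/\epsilon)$ rounds on bounded-degree graphs [8], and $\Omega(1/\epsilon)$ rounds are necessary in the worst case [9]. Yet in the experiments of [7], where link rates were drawn at random, the regret was far below its bound and $k$ had little effect. This raises the question of whether randomness in the link rates changes the law $1-\Theta(1/k)$.

The effect of fading on greedy scheduling was studied in [10]. For maximum weight matchings with identically distributed weights, correlation decay is known for exponential weights on sparse random graphs [11], and on locally tree-like graphs and graphs of degree at most three [12]. Uniqueness of the infinite-volume optimum has been studied on lattices [13], trees [14] and bipartite graphs [15]. Two things separate the scheduling question from these results. Queue lengths multiply the rates, so neighboring weights can have arbitrarily different scales. Also, a local optimum is optimal only along short paths, and need not be optimal in a ball of radius comparable to $k$.

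Our contributions are as follows. They assume bounded degree and the independent fading model of Section II.

- We bound the expected relative loss of the worst local optimum, uniformly over queue lengths and network size. The bound is $O(k^{-2}\log^3 k)$ on all networks, $O(e^{-k^\gamma})$ under polynomial growth, and $e^{-\Omega(k)}$ on bipartite networks. The last order is attained on paths.
- We turn these bounds into regret and throughput guarantees for a fully distributed variant of the scheme of [7]. On bipartite networks, arrival rates with slack $\epsilon$ are supported with $O(\log(1/\epsilon))$ mini-slots and frames of length $\mathrm{poly}(1/\epsilon)$.
- For observed rates, on bipartite networks and networks of polynomial growth, we obtain a fraction $1-\epsilon$ of the capacity region in $\mathrm{polylog}(1/\epsilon)$ rounds with unrestricted message size.

The proofs use several existing ideas. Differences of optimal values under node deletion are the cavity variables of [11], [12], [16]. Counting nearly optimal moves follows Wästlund [17], and local modification of the weights at a node is used in [13]. The closeness of nearly optimal matchings to the optimum is Aldous's asymptotic essential uniqueness [16].

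Section II gives the model and Section III the algorithm. Section IV evaluates its performance, Section V treats observed rates, and Section VI concludes. The three main estimates are proved in the appendices.

## II. System Model

The network is a finite simple graph $\mathcal G=(\mathcal V,\mathcal L)$ with degrees at most $\Delta$, where $\Delta\ge2$. A schedule is a matching. The network has *polynomial growth* with parameters $K,d\ge1$ if every ball of radius $r\ge1$ has at most $Kr^d$ nodes. This holds for nodes in the plane or in space when link lengths and node density are bounded.

Time is divided into frames of $T$ slots. During a frame, link $e$ has mean rate $\mu_e=b_eH_e$. The constant $b_e\in(0,1]$ is arbitrary and accounts for path loss. The fading states $H_e\in[0,1]$ are independent across links and i.i.d. across frames. For some constant $A\ge1$ and every link, we assume:

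- **(F1)** $\Pr\{H_e=0\}\ge1/A$ and $\mathbb E H_e\ge 1/A$.
- **(F2)** On $(0,1]$ the law of $H_e$ has a density $\phi_e\le A$, and $\phi_e(y)\le A\phi_e(x)$ whenever $x\le y$.

For example, any density bounded above and below on $(0,1]$ is allowed, together with any fixed outage probability in $(0,1)$. The outage probability can be so small that the working links form a giant component. The model differs from that of [7], where the means never change.

Given $\mu$, the instantaneous rates $X_e(t)\in[0,1]$ are independent, and i.i.d. over the frame with mean $\mu_e$. The rate $X_e(t)$ is seen only if $e$ belongs to the schedule $S_t$. Arrivals $a_e(t)$ are independent Bernoulli variables with mean $\lambda_e$. Queues start empty and evolve as
$$q_e(t+1)=\big[q_e(t)-X_e(t)\,\mathbb I\{e\in S_t\}\big]^++a_e(t).$$
The scheduler knows neither $\lambda$, nor $\mu$, nor the fading laws.

The capacity region $\Lambda$ consists of the vectors $\lambda\ge0$ with $\lambda_e\le\mathbb E[\mu_e\mathbb I\{e\in\sigma(\mu)\}]$ for all $e$, for some randomized rule $\sigma$ that chooses a matching knowing $\mu$. Thus the benchmark is a central scheduler that is told the fading states.

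Let $q$ be the queue vector at the start of a frame, and put $w_e=q_e\mu_e$. Write $w(S)=\sum_{e\in S}w_e$. Let $Z(U)$ be the maximum weight of a matching that avoids the node set $U$, and let $Z=Z(\emptyset)$. Expectations within a frame are taken with $q$ fixed. By definition,
$$\textstyle\sum_eq_e\lambda_e\le\mathbb EZ\qquad\text{for all }\lambda\in\Lambda.\tag{1}$$
Almost surely, distinct sets of positive-weight links have distinct weights. Hence each subgraph $\mathcal G'$ has a unique maximum weight matching $M(\mathcal G')$ without zero-weight links. Put $M=M(\mathcal G)$.

Below, $C$ and $c$ denote positive constants that depend only on $\Delta$ and $A$, and also on $K,d$ where polynomial growth is assumed.

## III. Augmentation with a Local UCB Index

An *augmentation* of a matching $S$ is an alternating path or cycle $R$ such that the symmetric difference $S\oplus R$ is a matching. Its *size* is $|R\setminus S|$, and its *gain* is $G_w(R)=w(R\setminus S)-w(R\cap S)$. We call $S$ *$k$-stable* if no augmentation of size at most $k$ has positive gain.

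We use the augmentation procedure of [4], [7]. Each node becomes a seed with probability $p$. A seed chooses a target size uniformly from $\{1,\dots,k\}$ and grows an alternating path, starting with its scheduled link if it has one. Each new link is chosen uniformly among those available at the current end. Growth stops at the target size, at a dead end or at a collision, and the path may close into a cycle. The procedure produces disjoint augmentations and applies those with positive gain, in $4k+2$ mini-slots.

Let $N_e$ be the number of times that $e$ has been scheduled so far in the frame, and let $\hat\mu_e$ be the average of its observed rates.

**Algorithm 1** (repeated in each frame).

1. Record $q$. Set $S_0=\emptyset$ and $N_e=0$ for all links.
2. In slot $t=1,\dots,T$, each link computes
$$I_e(t)=q_e\min\Big\{1,\ \hat\mu_e+\sqrt{(\ln T)/N_e}\Big\},$$
with $I_e(t)=q_e$ if $N_e=0$.
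3. Obtain $S_t$ from $S_{t-1}$ by the augmentation procedure, with weights $I(t)$ and $p=\Delta^{-4k-5}$. Transmit on $S_t$ and update $N_e,\hat\mu_e$.

*Remarks:* Unlike the index of [7], this one scales the confidence term by the link's own queue. It therefore needs neither the largest queue in the network nor the number of links. There is also no initial sweep through the links.

## IV. Performance Evaluation

We first study local optima, then the regret in one frame, and finally stability across frames.

### A. Quality of local optima

Let the *scale* $c_e$ be the least power of two that is at least $q_eb_e$, with $c_e=0$ if $q_e=0$. Then $w_e\le c_e$. If $c_e>0$, the density $p_e$ of $w_e$ on $(0,\infty)$ satisfies
$$p_e\le 2A/c_e,\qquad p_e(y)\le Ap_e(x)\quad(0<x\le y).\tag{2}$$
The links can be partitioned into $2\Delta$ matchings, so (F1) gives
$$\textstyle\|c\|:=\sum_ec_e\le4A\Delta\,\mathbb EZ.\tag{3}$$

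A *segment* is a simple path that alternates between links of $M$ and positive-weight links outside $M$, and begins and ends with links of $M$. Its *length* is its number of links in $M$. The *cost* of a segment $Q$ is $w(Q\cap M)-w(Q\setminus M)$. For a power of two $s$, a segment is *$s$-cheap* if its cost is at most $3s$ and each of its links outside $M$ has scale at least $s$.

To follow changes of scale, fix a link $f_0$ of positive scale and a segment $u_1v_1\cdots u_\ell v_\ell$ with $u_1\in f_0$. Put $f_a=v_au_{a+1}$ for $1\le a<\ell$. Call $f_a$ a *drop* if its scale is smaller than those of all of $f_0,\dots,f_{a-1}$. Removing the drops splits the segment into *parts*. The *level* of a part is the scale of the drop just before it, or $c_{f_0}$ for the first part.

The segment is an *$(\ell,h)$-chain from $f_0$* if it has at most $h$ drops and each part of level $s$ is $s$-cheap. Its *value* is the level of its last part. Let $Y_{\ell,h}$ be the largest total value of node-disjoint $(\ell,h)$-chains from distinct links.

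The first lemma refines the path-cutting argument of [4], [7].

**Lemma 1.** *Let $k\ge8$, $\ell=\lfloor k/8\rfloor$, and let $h\ge0$ be an integer. Every matching $S$ has a list $\mathcal R$ of augmentations with sizes in $[1,k]$, with each node on at most three members, such that*
$$Z-w(S)\le2^{-h}\|c\|+Y_{\ell,h}+\sum_{R\in\mathcal R}G_w(R).$$

*Proof.* The components of $S\oplus M$ are augmentations of $S$ whose gains sum to $Z-w(S)$. Discard those of size zero, which have nonpositive gain, and put those of size in $[1,k]$ into $\mathcal R$.

Any other component has at least $k$ links of $S$. With $j=\lfloor k/4\rfloor$, divide these links into consecutive groups of $j$ to $2j-1$ links. In each group choose a cut link $f^*$: a link of weight zero if there is one, and otherwise a link of least scale. Split the component at the cut links, keeping each cut link in both adjoining pieces. The pieces are augmentations of size at most $k$. Add those of positive size to $\mathcal R$. The gain of the component is at most the sum of their gains plus the weights of the cut links.

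It remains to pay for each cut link with $0<w_{f^*}\le c_{f^*}$. There are three cases.

(i) The group has a link of scale greater than $2^hc_{f^*}$. All such cuts together cost at most $2^{-h}\|c\|$.

(ii) Some path within the group, from one of its $S$-links to another inclusive, has gain greater than $c_{f^*}$. Add this augmentation to $\mathcal R$.

(iii) Neither holds. On one side of $f^*$ the group has at least $\ell$ further links. Name the nearest $\ell$ of them $f_0,\dots,f_{\ell-1}$, in order towards $f^*$. The path strictly between $f_0$ and $f^*$ is a segment of length $\ell$, and it has at most $h$ drops because (i) fails. A part of level $s$ lies between two $S$-links of scale at most $s$. Because (ii) fails, its cost is at most $2s+c_{f^*}\le3s$. So the segment is a chain of value at least $c_{f^*}$.

The paths in (ii) and (iii) use only endpoints of the group's own $S$-links. Hence the chains are disjoint, and each node lies on at most two pieces and one path from (ii). ∎

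Let $m_s$ be the number of links of scale at least $s$. Let $n_s(L)$ be the largest number of node-disjoint $s$-cheap segments of length at least $L$. The next three lemmas show that long cheap paths are rare. They are proved in Appendices A, B and C.

**Lemma 2.** *For $L\ge2$, $\ \mathbb E\,n_s(L)\le Cm_sL^{-2}\ln L$.*

**Lemma 3.** *Under polynomial growth there is $\gamma'=\gamma'(d)>0$ such that $\mathbb E\,n_s(L)\le Cm_s\exp(-L^{\gamma'})$ for $L\ge2$.*

**Lemma 4.** *If $\mathcal G$ is bipartite, an $(\ell,h)$-chain from a given link exists with probability at most $C^{h+1}e^{-c\ell}$.*

We can now state the main result.

**Proposition 1.** *Assume (F1), (F2) and degrees at most $\Delta$. For suitable constants $C,c$ and $\gamma=\gamma(d)>0$, put*
$$\epsilon_k=\begin{cases}Ck^{-2}\ln^3(k+1)&\text{for any network},\\ C\exp(-k^{\gamma})&\text{under polynomial growth},\\ Ce^{-ck}&\text{for a bipartite network}.\end{cases}$$
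*For every queue vector $q$ there is a function $\Xi\ge0$ of the weights, with $\mathbb E\,\Xi\le\epsilon_k\mathbb EZ$, for which the following holds almost surely. Every matching $S$ has a list $\mathcal R$ as in Lemma 1 with*
$$Z-w(S)\le\Xi+\sum_{R\in\mathcal R}G_w(R).\tag{4}$$
*In particular,*
$$\mathbb E\big[\min\{w(S):S\text{ is }k\text{-stable}\}\big]\ge(1-\epsilon_k)\,\mathbb EZ.$$

*Proof.* For bounded $k$, take $\Xi=Z$ and enlarge $C$. Otherwise take $\Xi=2^{-h}\|c\|+Y_{\ell,h}$ with $\ell=\lfloor k/8\rfloor$.

Every chain has a part of length at least $L=\lceil\ell/(h+1)\rceil$, and the level of that part is at least the value of the chain. Summing over powers of two,
$$\textstyle Y_{\ell,h}\le\sum_ss\,n_s(L),\qquad\sum_ss\,m_s\le2\|c\|.$$
For a general network, use Lemma 2 with $h=\lceil2\log_2k\rceil$. Under polynomial growth, use Lemma 3 with $h=\lceil\sqrt k\rceil$.

A chain from $f$ has value at most $c_f$. On a bipartite network, Lemma 4 therefore gives $\mathbb EY_{\ell,h}\le C^{h+1}e^{-c\ell}\|c\|$. Take $h=\lfloor a\ell\rfloor$ with a sufficiently small constant $a>0$.

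In each case (3) completes the proof. ∎

The exponential order cannot be improved.

**Proposition 2.** *Consider a path of $2k+1$ links with $q_e=b_e=1$. Let each $H_e$ be zero with probability $1/2$ and uniform on $[0,1]$ otherwise. The worst $k$-stable matching loses at least $e^{-O(k)}\mathbb EZ$ in expectation.*

*Proof.* Number the nodes $0,\dots,2k+1$. Consider weights $w_i=y_{i-1}+y_i$, where $y_0=y_{2k+1}\in(\frac1{20},\frac1{10})$ and $y_1,\dots,y_{2k}\in(\frac15,\frac25)$. The linear map from $(y_0,\dots,y_{2k})$ to $w$ has determinant $\pm2$, so such weights have probability $10^{-2k}/20$.

The weight of a matching is the sum of $y$ over its nodes. The even links cover the $2k$ largest values, so only the perfect matching is heavier, and it needs $k+1$ new links. Thus the even links are $k$-stable and lose at least $1/10$. Finally, $Z\le k+1$. ∎

With equal deterministic weights, the same matching loses the fraction $1/(k+1)$.

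### B. Regret in a single frame

**Lemma 5.** *Given the past, each augmentation of $S_{t-1}$ with size in $[1,k]$ is generated in slot $t$ with probability at least $\delta=\Delta^{-13k}$.*

*Proof.* At most $(2k+2)\Delta^{2k+3}\le1/p$ nodes lie within $2k+2$ hops of the augmentation. It is generated if a suitable starting node is the only seed among them, chooses the right size, and at most $k+1$ link choices are right. This has probability at least $p(1-p)^{1/p}k^{-1}\Delta^{-k-1}\ge\delta$. ∎

**Proposition 3.** *Under the assumptions of Proposition 1, for $T\ge2$ and every $q$, Algorithm 1 satisfies*
$$T(1-\epsilon_k)\mathbb EZ-\mathbb E\sum_{t=1}^Tw(S_t)\le C_0\Delta^{13k}\sqrt{T\ln T}\,\sum_eq_e,$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $\Gamma_t\ge0$ be the total index gain applied in slot $t$, and put
$$E_t=\sum_e\big(w_e-I_e(t)\big)^++\sum_{e\in S_{t-1}\cup S_t}\big(I_e(t)-w_e\big)^+.$$
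By Hoeffding's inequality, a given link satisfies $0\le I_e-w_e\le2q_e\sqrt{(\ln T)/N_e}$ for all sample counts $1\le N_e\le T$, except with probability $2/T$. Always $|I_e-w_e|\le q_e$, and $I_e\ge w_e$ when $N_e=0$. Each value of $N_e$ occurs in the second sum in at most two slots. Hence
$$\textstyle\sum_t\mathbb EE_t=O(\sqrt{T\ln T})\sum_eq_e.\tag{5}$$
Since $w(S_t)-w(S_{t-1})\ge\Gamma_t-E_t$, telescoping shows that $\sum_t\mathbb E\Gamma_t$ obeys a bound of the same form.

Condition on $\mu$ and the past, and apply (4) to $S_{t-1}$. Each link is on at most three members of $\mathcal R$, so replacing $w$ by $I(t)$ lowers their total gain by at most $3E_t$. By Lemma 5, their total index gain is at most $3/\delta$ times the conditional mean of $\Gamma_t$. Therefore
$$\mathbb E[Z-w(S_{t-1})]\le\mathbb E\,\Xi+3\,\mathbb EE_t+\tfrac3\delta\,\mathbb E\Gamma_t .$$
Sum over $t$ and use (5) and $S_0=\emptyset$. ∎

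### C. Scheduling efficiency

**Proposition 4.** *Under the assumptions of Proposition 1, let $\epsilon>0$, $\lambda+\epsilon\mathbf 1\in(1-\epsilon_k)\Lambda$, $T\ge2$ and $T/\ln T\ge(2C_0\Delta^{13k}/\epsilon)^2$. Under Algorithm 1, the expected queue length, averaged over links and over any initial sequence of frame starts, is at most $2T/\epsilon$.*

*In particular, on a bipartite network every $\lambda$ with $\lambda+\epsilon\mathbf 1\in\Lambda$ is stabilized with $k=O(\log(1/\epsilon))$ and any $T\ge\mathrm{poly}(1/\epsilon)$. The constants and the exponent depend only on $\Delta$ and $A$.*

*Proof.* Let $V=\frac12\sum_eq_e^2$. Arrivals and service in a frame are at most $T$ per link, so the expected change of $V$ over a frame is at most
$$|\mathcal L|T^2+T\sum_eq_e\lambda_e-\mathbb E\sum_tw(S_t).$$
The frame's fading states are independent of $q$. By (1) and Proposition 3, the drift is at most $|\mathcal L|T^2-\frac\epsilon2T\sum_eq_e$. Summing over frames proves the first claim.

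For the second, choose $k$ with $\epsilon_k\le\epsilon/2$. Since $\Lambda\subset[0,1]^{\mathcal L}$ is closed downwards, $\lambda+\frac\epsilon2\mathbf1\in(1-\epsilon_k)\Lambda$. ∎

*Remarks:* The independence of $\mu$ and $q$ is essential. If the means are drawn once and then stay fixed, Proposition 3 still applies to any $q$ chosen independently of them, but Proposition 4 does not follow.

## V. Distributed Implementation with Observed Rates

Now let $T=1$, and let the endpoints of each link observe $\mu_e$ before transmission. In one *round*, each node may exchange a message of any length with each neighbor.

We use the following result of Harris [8]. In a weighted hypergraph of rank $r$ and maximum degree $D$, a randomized algorithm with $\mathrm{poly}(r,\log D)$ rounds finds, with probability at least $1/2$, a matching whose weight is $\Omega(1/r)$ times the maximum.

**Proposition 5.** *Assume (F1), (F2) and degrees at most $\Delta$. Let the network be bipartite or of polynomial growth. There is a policy with $\mathrm{polylog}(1/\epsilon)$ rounds per slot, independent of the network size, that stabilizes every $\lambda$ in the interior of $(1-\epsilon)\Lambda$.*

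*Proof.* Choose $k=\mathrm{polylog}(1/\epsilon)$ with $\epsilon_k\le\epsilon/2$, and start from $S=\emptyset$. In one phase, form the hypergraph whose edges are the node sets of the augmentations of size at most $k$ with positive gain, weighted by gain. It has rank at most $2k+2$ and degree $\Delta^{O(k)}$. Run Harris's algorithm on it and apply the selected augmentations. A phase takes $\mathrm{poly}(k)$ rounds.

Each member of the list in (4) meets $O(k)$ others. So the list contains disjoint members with total gain $\Omega(1/k)\cdot(Z-w(S)-\Xi)^+$. A phase therefore multiplies the mean of $(Z-w(S)-\Xi)^+$ by at most $1-\Omega(k^{-2})$. After $O(k^2\log(1/\epsilon))$ phases, $\mathbb Ew(S)\ge(1-\epsilon)\mathbb EZ$. The drift argument of Proposition 4 now applies. ∎

## VI. Conclusion

Under independent fading satisfying (F1) and (F2), short augmentations lose much less than $1/k$ on every bounded-degree network, whatever the queue lengths. The loss of the worst local optimum decays faster than any power of $k$ under polynomial growth, and its worst-case order on bipartite networks is $e^{-\Theta(k)}$.

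We have not proved an exponential rate on non-bipartite networks. Appendix C uses bipartiteness only in inequality (11), which odd cycles can violate. Our assumptions also exclude rates bounded away from zero, such as those simulated in [7].

## Appendix A: Proof of Lemma 2

Links of scale zero play no role in the appendices and are deleted. We add a small reward for fractional values to the matching problem. Cheap segments force the new optimum to be fractional on many links, while randomness keeps it nearly integral.

Call a link *heavy* if $c_e\ge s$. Put $\tau=10/(L-1)$. Let $t_e=\tau s$ for heavy links and $t_e=t_0>0$ for the others. Terms $o(1)$ refer to $t_0\to0$ with the network fixed. Let $\mathcal P$ be the convex hull of the matchings that use only positive-weight links. Let $x$ be the unique maximizer over $\mathcal P$ of
$$\Psi(x)=\sum_ew_ex_e+\sum_et_ex_e(1-x_e).$$

Take $n=n_s(L)$ disjoint cheap segments, and consider the midpoint between $M$ and the matching obtained by flipping them all. Each segment has at least $L-1$ heavy links. So $\Psi$ at the midpoint is at least $Z-\frac32sn+\frac14\tau s(L-1)n=Z+sn$. Since $\sum_ew_ex_e\le Z$,
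$$n_s(L)\le\tau\sum_{e\text{ heavy}}x_e(1-x_e)+o(1).\tag{6}$$

**Step 1: few nodes are partly covered.** Call $v$ *partly covered* if $0<\sum_{e\ni v}x_e<1$. Let $F$ be the face of $\mathcal P$ that contains $x$ in its relative interior.

If matchings $N,N'$ lie in $F$ and $R$ is a component of $N\oplus N'$, then $N\oplus R$ and $N'\oplus R$ also lie in $F$, because the two pairs have the same midpoint. So the direction space of $F$ has a basis of signed alternating paths and cycles. Each changes the coverage of at most two nodes. A node whose coverage is constant on $F$ is not partly covered. Hence at most $2\dim F$ nodes are partly covered.

We compute $\dim F$ by a divergence identity, as in [18]. Fix the set of positive links. Then $x$ is the projection of the vector $((w_e+t_e)/2t_e)_e$ onto $\mathcal P$, in the inner product with weights $t_e$, so it is Lipschitz in $w$. On the set where the face is $F$, it agrees with the projection onto the affine hull of $F$. Taking traces gives, almost everywhere,
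$$\dim F=\sum_{e:\,w_e>0}2t_e\,\partial x_e/\partial w_e.$$
As a function of $w_e>0$, the coordinate $x_e$ is nondecreasing and lies in $[0,1]$. By (2), $\mathbb E\dim F\le\sum_e4At_e/c_e$. Therefore
$$\mathbb E\,\#\{\text{partly covered nodes}\}\le8A\tau m_s+o(1).\tag{7}$$

**Step 2: the problem at one node is nearly linear.** Fix a node $v$, and condition on the weights of the links not at $v$. Let $\Psi_0$ be $\Psi$ without the terms $w_ex_e$ for $e\ni v$. For $\xi=(\xi_e)_{e\ni v}\ge0$ with $\xi_0:=1-\sum_e\xi_e\ge0$, let $\Phi(\xi)$ be the maximum of $\Psi_0$ subject to $x_e=\xi_e$ at $v$. In this definition all links at $v$ are allowed.

The function $\Phi$ is concave. The restriction of the optimizer to $v$ maximizes $\sum_e w_e\xi_e+\Phi(\xi)$, subject to $\xi_e=0$ on zero-weight links. With $1_e$ the unit vector, define
$$\alpha_e=-\lim_{\eta\downarrow0}\frac{\Phi(\eta1_e)-\Phi(0)}{\eta},\qquad\omega_e=\Phi(0)-\Phi(1_e)-\alpha_e .$$
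Concavity gives $\omega_e\ge0$. Setting $x_e$ to zero preserves feasibility, so $\alpha_e\ge-t_e$. We claim that
$$\Phi(\xi)\le\Phi(0)-\sum_e\alpha_e\xi_e.\tag{8}$$

Let $x^\circ$ attain $\Phi(0)$ and let $x'$ attain $\Phi(\xi)$. Write $x'$ as a mixture of matchings, and group them by their link at $v$. This gives $x'=\xi_0x^{(0)}+\sum_e\xi_ex^{(e)}$, where $x^{(0)}$ restricts to $0$ at $v$ and $x^{(e)}$ restricts to $1_e$.

Let $\nabla$ be the gradient of $\Psi_0$ at $x^\circ$. Optimality of $x^\circ$ gives $\langle\nabla,x^{(0)}-x^\circ\rangle\le0$. Moving from $x^\circ$ towards $x^{(e)}$ gives $\langle\nabla,x^{(e)}-x^\circ\rangle\le-\alpha_e$. The tangent bound for the concave function $\Psi_0$ now proves (8).

**Step 3: fractional links are controlled by partly covered nodes.** Suppose that $e$ is the only positive link at $v$ and $\alpha_e<w_e<\alpha_e+\omega_e$. Then neither $\xi_e=0$ nor $\xi_e=1$ is optimal, so $v$ is partly covered. Put
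$$\delta_{v,e}=\Pr\{\alpha_e^+<w_e<\alpha_e^++\omega_e\}.$$
By (F1), (2) and $\alpha_e\ge-t_e$, still under the conditioning,
$$\sum_{e\ni v}\delta_{v,e}\le A^\Delta\Pr\{v\text{ is partly covered}\}+\sum_{e\ni v}2At_e/c_e.\tag{9}$$

Give each positive link at $v$ the score $z_e=w_e-\alpha_e$, and give the idle option $z_0=\omega_0=0$. Let $j$ be the option with the largest score, and let $\zeta>0$ be its lead over the others. Comparing the optimal $\xi$ with option $j$ and using (8) gives $\sum_i\xi_iz_i\ge z_j-\omega_j$. Hence $(1-\xi_j)\zeta\le\omega_j$, and
$$\sum_{e\ni v}\xi_e(1-\xi_e)\le2\min\{1,\omega_j/\zeta\}.$$

Fix $u\in(0,1)$ and the other weights at $v$. The event $\{j=e,\ \zeta<\omega_e/u\}$ confines $w_e$ to an interval of length at most $\omega_e/u$ inside $(\alpha_e^+,\infty)$. By (2) its probability is at most $2A\delta_{v,e}/u$. Integrating over $u$,
$$\mathbb E\sum_{e\ni v}\xi_e(1-\xi_e)\le2\sum_{e\ni v}\psi(2A\delta_{v,e}),\qquad\psi(a)=\int_0^1\min\{1,a/u\}\,du.$$
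The function $\psi$ is concave and nondecreasing, and equals $a(1+\ln(1/a))$ for $a\le1$.

Remove the conditioning and sum over the endpoints $v$ of heavy links. There are at most $2\Delta m_s$ pairs $(v,e)$. By (7) and (9), the sum of their $\mathbb E\delta_{v,e}$ is at most $C\tau m_s+o(1)$. Jensen's inequality and (6) give $\mathbb En_s(L)\le Cm_s\tau\psi(C\tau)$ as $t_0\to0$. ∎

## Appendix B: Proof of Lemma 3

We show that the costs of forcing distant links into the matching add up, and that a long segment contains many links whose cost is not small. Distances are measured in $\mathcal G$.

**Step 1: deleting a node has a local effect.** Fix an induced subgraph $\mathcal G'$ and a node $r$ in it. By uniqueness of the optima, $M(\mathcal G')\oplus M(\mathcal G'-r)$ is a path $P$ starting at $r$, possibly the single node $r$.

Fix $v\ne r$ and condition on the weights not at $v$. In $\mathcal G'$, node $v$ uses the link $e$ that maximizes $w_e-\alpha_e$, provided this is positive. Here $\alpha_e\ge0$ is the loss of optimal weight when the other endpoint of $e$ is deleted from $\mathcal G'-v$. In $\mathcal G'-r$ the same holds with offsets $\alpha'_e\in[0,\infty]$. Let $\delta_e$ be the probability that $w_e$ lies strictly between $\alpha_e$ and $\alpha_e'$.

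Change the offsets one at a time. The change at $e$ alters the choice of $v$ only if $w_e-m$ lies between $\alpha_e$ and $\alpha'_e$, where $m\ge0$ is the best competing score. By (2), $\Pr\{v\in P\}\le A\sum_e\delta_e$.

On the other hand, if $e$ is the only positive link at $v$ and $w_e$ lies between the offsets, then exactly one of the optima covers $v$, so $P$ ends at $v$. Thus
$$\Pr\{v\in P\}\le A^{\Delta+1}\Pr\{P\text{ ends at }v\}.$$
Let $\eta_j$ be the probability that $P$ ends at distance at least $j$ from $r$. Summing over the nodes at distance $j\ge1$,
$$\eta_j\le\Pr\{P\text{ reaches distance }j\}\le A^{\Delta+1}(\eta_j-\eta_{j+1}).$$
So $P$ reaches distance $j$ with probability at most $Ce^{-cj}$.

**Step 2: distant deletions do not interact.** Let $Z'(\cdot)$ denote optimal weights in $\mathcal G'$, and let $x$ be at distance $j$ from $r$. Let $P'$ and $P''$ be the paths caused by deleting $x$ from $\mathcal G'$ and from $\mathcal G'-r$, respectively. Except with probability $Ce^{-cj}$, both are node-disjoint from $P$.

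In that case $M(\mathcal G')\oplus P\oplus P'$ is a matching avoiding $r$ and $x$, and $M(\mathcal G')\oplus P''$ is a matching avoiding $x$. Their weights give the two inequalities that make up
$$Z'-Z'(x)=Z'(r)-Z'(r,x).$$

For a link $f$, let $D_f(\mathcal G')$ be the loss of optimal weight when both endpoints of $f$ are deleted from $\mathcal G'$. It is a sum of two single-node losses. Let $\mathcal B(f,\rho)$ be the subgraph induced by the nodes within distance $\rho$ of $f$. Delete the nodes outside it one at a time, and sum the failure probabilities using polynomial growth. For every fixed induced subgraph $\mathcal G'\supset\mathcal B(f,\rho)$, this gives
$$\Pr\{D_f(\mathcal G')\ne D_f(\mathcal B(f,\rho))\}\le Ce^{-c\rho}.\tag{10}$$

**Step 3: two unlikely events.** Let $\rho$ be a large integer, and put
$$N=\Delta K\rho^{2d},\qquad\tau=\frac1{6AN},\qquad J=\lfloor\sqrt\rho\rfloor,\qquad J'=\lfloor3/\tau\rfloor+1.$$
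Call $f$ *soft* if $c_f\ge s$, $w_f>0$ and $0<D_f(\mathcal G)-w_f\le\tau s$. Fix a node $z$, and let $\mathcal B_z$ be the ball of radius $\rho^{4d+2}$ around it.

Let $\mathcal E_1$ be the event that some ball of radius $\rho^2$ centered in $\mathcal B_z$ contains $J$ soft links at pairwise distances greater than $2\rho$.

We have $D_f(\mathcal B(f,\rho))-w_f=(\theta_f-w_f)^+$, where $\theta_f$ does not depend on $w_f$. So the version of softness defined in $\mathcal B(f,\rho)$ has probability at most $2A\tau$ by (2). These versions are independent for links more than $2\rho$ apart. A ball of radius $\rho^2$ has at most $N$ links. By (10),
$$\Pr\{\mathcal E_1\}\le|\mathcal B_z|\,N^J\big[(2A\tau)^J+CJe^{-c\rho}\big]\le Ce^{-c\sqrt\rho}.$$

For links $f_1,\dots,f_{J'}$, let $\mathcal G_i$ be $\mathcal G$ with the endpoints of $f_1,\dots,f_{i-1}$ deleted. Let $\mathcal E_2$ be the event that $D_{f_i}(\mathcal G_i)\ne D_{f_i}(\mathcal G)$ for some $i$ and some such sequence in $\mathcal B_z$ with pairwise distances greater than $\rho^{2d+1}$. There are $\exp(O(\rho^{2d}\ln\rho))$ sequences. Applying (10) with radius $\rho^{2d+1}$ gives $\Pr\{\mathcal E_2\}\le Ce^{-c\rho}$.

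**Step 4: outside these events, no $s$-cheap segment from $z$ leaves $\mathcal B_z$.** Suppose that a segment $Q$ does. For $i\le J'$, choose a node $z_i$ of $Q$ at distance $4i\rho^{2d+1}$ from $z$. For large $\rho$, the ball of radius $\rho^2$ around $z_i$ lies in $\mathcal B_z$.

After $z_i$, the segment has interior nodes at distances $3\rho,6\rho,\dots,3J\rho$ from $z_i$. Each lies on a link of $Q\setminus M$. Since $\mathcal E_1$ fails, one of these links, say $f_i$, is not soft. It has positive weight and is outside $M$, so $D_{f_i}(\mathcal G)-w_{f_i}$ is positive and hence exceeds $\tau s$.

The links $f_i$ are more than $\rho^{2d+1}$ apart, and the matching $M\oplus Q$ contains them all. Since $\mathcal E_2$ fails,
$$\mathrm{cost}(Q)\ge\sum_{i\le J'}\big(D_{f_i}(\mathcal G_i)-w_{f_i}\big)>J'\tau s>3s,$$
a contradiction.

Finally take $\rho=\lfloor(L/K)^{1/(d(4d+2))}\rfloor$. A segment of length at least $L$ has more nodes than $\mathcal B_z$, so it leaves that ball. The first node of an $s$-cheap segment of length at least two is adjacent to an endpoint of a link of scale at least $s$. There are at most $2\Delta m_s$ such nodes. Thus $\mathbb En_s(L)\le Cm_se^{-c\sqrt\rho}$. Bounded $L$ is covered by enlarging $C$. ∎

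## Appendix C: Proof of Lemma 4

We assign masses to paths so that the expected total mass shrinks at each step, while a chain retains a mass that depends only on its number of drops. Put
$$\beta=6\Delta A^{\Delta+2},\qquad\theta=e^{-3\beta}/\beta,\qquad\kappa=\tfrac12A^{-\Delta-1}.$$
Fix $f_0$ and one of its endpoints $u_1$.

**Step 1: the mass.** Let $\pi=u_1v_1\cdots u_iv_i$ be a fixed simple path with node set $U$. Its drops, parts and levels depend only on the scales. Let $s$ be the level of its last part $Q$, and let $n$ be its number of drops. Write $u=u_i$, $v=v_i$ and $f=uv$. For neighbors $x\notin U$ of $v$, put
$$\alpha_x=Z(U)-Z(U\cup\{x\})\ge0,\qquad g_\pi=\max\big\{0,\ \max_x(w_{vx}-\alpha_x)\big\}.$$
If $\pi$ is a segment and every part before the last is cheap at its level, define
$$W(\pi)=\theta^n\exp\big(-\tfrac\beta s(\mathrm{cost}(Q)-g_\pi)\big).$$
Otherwise put $W(\pi)=0$.

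Condition on all weights not at $v$. When $f\in M$, the rest of $M$ is $M(\mathcal G-u-v)$. Hence
$$W(\pi)=W_0\,\mathbb I\{f\in M\}\,e^{-\beta(w_f-g_\pi)/s},$$
where $W_0\ge0$ is determined by the conditioning.

**Step 2: a dead end at $v$ carries a fixed share of the mass.** The nodes $u$ and $x$ lie on the same side of the bipartition, so Shapley's inequality [19] gives
$$Z(v,u)+Z(v,x)\ge Z(v)+Z(v,u,x).\tag{11}$$
To see this, take optimal matchings for the two terms on the right. The alternating path from $u$ in their symmetric difference could reach $x$ only after an odd number of links, which is impossible. Exchanging along this path gives matchings feasible for the terms on the left.

If $W(\pi)>0$, the links of $M$ on $\pi$ cover exactly $U$. Keep those other than $f$, and use an optimal matching outside $U\cup\{x\}$. This shows $Z(v,u,x)\ge Z(v,u)-\alpha_x$. By (11), $Z(v,x)\ge Z(v)-\alpha_x$. Since $f\in M$, the value $w_f+Z(v,u)$ is at least $Z(v)$, and at least $w_{vx}+Z(v,x)$ for every $x$. Therefore
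$$W(\pi)>0\ \Longrightarrow\ w_f-g_\pi\ge y_0:=Z(v)-Z(v,u)\ge0.$$

Put $\overline W=W_0\int_{y_0}^\infty e^{-\beta y/s}p_f(y)\,dy$. By (2), for any values of the other weights at $v$,
$$\mathbb E_{w_f}W(\pi)\le W_0\int_{y_0}^\infty e^{-\beta y/s}p_f(y+g_\pi)\,dy\le A\overline W.\tag{12}$$
Let $O$ be the event that all links at $v$ other than $f$ have weight zero. On $O$ we have $g_\pi=0$, and $f\in M$ whenever $w_f>y_0$. Hence
$$\mathbb E[W(\pi);O]=\Pr\{O\}\,\overline W\ge A^{-\Delta}\overline W.\tag{13}$$

**Step 3: one step contracts.** An extension $\pi'=\pi xx'$ has positive mass only if $W(\pi)>0$, $w_{vx}>0$ and $xx'\in M$. So each $x$ gives at most one such extension. For it,
$$Z(U)=w_{xx'}+Z(U\cup\{x,x'\}),\qquad Z(U\cup\{x\})=g_{\pi'}+Z(U\cup\{x,x'\}).$$
Subtracting gives $w_{xx'}-g_{\pi'}=\alpha_x\ge0$.

If $vx$ is a drop, positive mass also requires $\mathrm{cost}(Q)\le3s$. Thus $W(\pi')\le\theta e^{3\beta}W(\pi)=W(\pi)/\beta$. By (12), such extensions contribute at most $\Delta A\overline W/\beta$ in expectation.

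If $vx$ is not a drop, then $c_{vx}\ge s$ and
$$W(\pi')=W(\pi)\exp\big(-\tfrac\beta s(g_\pi+\alpha_x-w_{vx})\big).$$
When $g_\pi>0$, single out one neighbor that attains it. If its link is not a drop, it contributes at most $W(\pi)$. No neighbor is singled out on $O$.

For any other $x$, the value $g_\pi$ equals the maximum $g_{-x}$ computed without $x$. So the exponential factor is at most
$$\mathbb I\{0<w_{vx}\le g_{-x}+\alpha_x\}\exp\big(-\tfrac\beta s(g_{-x}+\alpha_x-w_{vx})\big).$$
This does not involve $w_f$, and by (2) its mean over $w_{vx}$ is at most $2A/\beta$. By (12), these extensions contribute at most $2\Delta A^2\overline W/\beta$ in expectation.

Adding the three contributions and using (13) and then (12),
$$\mathbb E\sum_{\pi'}W(\pi')\le\mathbb EW(\pi)-\Big(A^{-\Delta}-\frac{3\Delta A^2}\beta\Big)\overline W\le(1-\kappa)\,\mathbb EW(\pi).$$

**Step 4: conclusion.** At most one path $u_1v_1$ has positive mass. That mass is at most one, since $w_{u_1v_1}-g_{u_1v_1}=Z-Z(u_1)\ge0$. Remove the conditioning in Step 3 and sum over $\pi$. By induction, the paths $u_1v_1\cdots u_\ell v_\ell$ have expected total mass at most $(1-\kappa)^{\ell-1}$.

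An $(\ell,h)$-chain has mass at least $\theta^he^{-3\beta}$. By Markov's inequality and the two choices of $u_1$, a chain from $f_0$ exists with probability at most
$$2e^{3\beta}\theta^{-h}(1-\kappa)^{\ell-1}.\qquad∎$$
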